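# Random games under normal mean-variance mixture joint chance constraints: the asymptotically sharp risk level for Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an $n$ player game with continuous payoffs that are concave in each player's own strategy. Each player faces a linear joint chance constraint with independent normal mean-variance mixture rows. Let $\delta$ be the smallest halfspace depth of the origin with respect to a row. We show that the risk level up to which a Nash equilibrium is guaranteed is $(2e^{-2}+o(1))\delta$ as $\delta\to0$. This holds for every fixed bounded mixing law under a bound on the skewness. It also holds, uniformly in the skewness, for generalized hyperbolic rows with a fixed mixing law having $\chi,\psi>0$. Beyond this level we construct two-player games without equilibrium. For Gaussian and symmetric Laplace rows, the condition $-\log\alpha\le2e^{-2}\delta$ on the confidence level $\alpha$ suffices, with no error term. For bounded mixing laws, we also give an explicit confidence level that is lower than that of Nguyen, Lisser and Singh for all parameter values.

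*Keywords:* Chance-constrained game, Normal mean-variance mixture, Nash equilibrium, Halfspace depth

*MSC:* 90C15, 90C25, 91A10

## 1. Introduction

The theorem of Nash (1950) extends to games with concave payoffs and convex compact strategy sets (Fan, 1966). In a chance-constrained game (CCG), either the payoffs (Singh et al., 2016) or the strategy sets (Peng et al., 2018, 2021; Nguyen et al., 2022) are defined through chance constraints. In the second case, existence of an equilibrium rests on the convexity of a joint chance constraint. Henrion and Strugarek (2008) proved this convexity for independent Gaussian rows at high confidence levels. Minoux and Zorgati (2016) lowered the Gaussian level, while van Ackooij and Malick (2019) and Laguel et al. (2022) treated elliptical distributions. For skewed rows, Zhang and Lisser (2025) obtained convexity for bounded mixing variables and in some generalized hyperbolic (GH) cases. Zhang and Lisser (2026) treated separable GH constraints. These thresholds are sufficient conditions. Some are optimal for the concavity of a single row, which does not make them optimal for the joint constraint.

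The closest work is (Nguyen et al., 2024). It proves that an equilibrium exists for independent normal mean-variance mixture rows whose mixing variables are bounded away from $0$ and $\infty$. This excludes GH distributions. Its confidence threshold is never below $\Phi(\sqrt3)\approx0.958$, and it admits a risk of at most $\delta^{16+o(1)}$, where $\delta$ is the halfspace depth of the origin.

In this paper, we determine the admissible risk asymptotically. For the families of Definition 3, it equals $(2e^{-2}+o(1))\delta$, uniformly in the dimension, the number of rows, the locations, the scale matrices and the right-hand sides. These families cover bounded mixing laws with bounded skewness, and hyperbolic and normal inverse Gaussian rows with arbitrary skewness. We know of no earlier matching bounds for this problem, even for Gaussian rows. We do not make the error term explicit, but we add two explicit conditions, one of which strictly contains the theorem of (Nguyen et al., 2024).

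Section 2 describes the game and the distributions. Section 3 proves the existence theorem. Section 4 shows its optimality through a game between two firms, and Section 5 concludes.

## 2. The Game Model and Basic Concepts

### 2.1. Game Model

We use the model of (Nguyen et al., 2024). Player $i\in H=\{1,\dots,n\}$ chooses $x^i$ in a convex compact set $S^i\subset\mathbb R^{d_i}$, subject to

$$\mathbb P\big((V^{i,k})^\top x^i\le D^{i,k},\ k\in J^i\big)\ge\alpha_i. \tag{1}$$

Here $J^i$ is finite, $D^{i,k}\in\mathbb R$, $\alpha_i\in(0,1]$, and the rows $V^{i,k}$, $k\in J^i$, are independent. The set $S^i_{\alpha_i}$ of all $x^i\in S^i$ satisfying (1) is assumed non-empty. Player $i$ maximizes an expected payoff $\Pi_i$. A Nash equilibrium is a feasible profile from which no player gains by a feasible unilateral deviation.

**Assumption 1.** Each $\Pi_i$ is continuous on $\prod_jS^j$ and concave in $x^i$.

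These are the only properties of the payoffs used in (Nguyen et al., 2024).

### 2.2. Basic Concepts

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. We write $|\cdot|$ for the Euclidean norm and $\|v\|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$.

**Definition 1.** A vector $V$ follows $\mathrm{NMVM}(\mu,\gamma,\Sigma,W)$ if it has the law of $\mu+\gamma W+\sqrt W\,\Sigma^{1/2}Z$, where $\Sigma$ is positive definite, $Z$ is standard Gaussian, and $W>0$ is independent of $Z$.

**Definition 2** (Tukey, 1975). The depth of the origin is $\delta(V)=\min_{x\ne0}\mathbb P(V^\top x>0)$.

We have $0<\delta(V)\le1/2$, and every closed halfspace containing the origin has probability at least $\delta(V)$. Both $\delta(V)$ and $\|\gamma\|_\Sigma$ are invariant under invertible linear maps of $V$. We may therefore take $\Sigma=I$ when studying one row.

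**Definition 3.** Fix the law of $W$ and $g\in[0,\infty]$. The family $\mathcal F(W,g)$ consists of all $\mathrm{NMVM}(\mu,\gamma,\Sigma,W)$ laws, in all dimensions, with $\|\gamma\|_\Sigma\le g$. It is *admissible* in either of the following cases.

(a) $W$ is bounded and $g<\infty$.

(b) $\log W$ has a density $e^{-\Psi}$, where $\Psi\in C^3(\mathbb R)$, $\Psi''>0$, $|\Psi'''|\le C_0\Psi''$ for some $C_0\ge1$, and $\Psi'(+\infty)=+\infty$. Moreover, $g<\infty$ or $\Psi'(-\infty)=-\infty$.

The bound on $\Psi'''$ is the self-concordance condition of Bach (2010). GH distributions have $\Psi(y)=-\lambda y+(\chi e^{-y}+\psi e^y)/2+\text{const}$. They are admissible with $g=\infty$ if $\chi,\psi>0$, and with any finite $g$ in the variance-gamma case $\chi=0$. Lognormal mixing is admissible with $g=\infty$.

**Definition 4.** A row is *Mills-convex* if $\gamma=0$ and $\sqrt{G/p}$ is convex on $(0,\infty)$, where $G$ and $p$ are the tail function and the density of $\sqrt WZ_1$.

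Gaussian rows are Mills-convex, since $\bar\Phi(\tau)/\varphi(\tau)=\int_0^\infty e^{-\tau t-t^2/2}dt$ is log-convex. So are symmetric Laplace rows, for which $G/p$ is constant.

## 3. Existence of Nash Equilibrium

For a row with $W\in[w_l,w_u]$, where $0\le w_l\le w_u<\infty$, put

$$M=\max_{w\in\{w_l,w_u\}}\|\mu+w\gamma\|_\Sigma,\qquad \Theta=\frac{M+\sqrt{M^2+8w_u}}2,\qquad \bar\alpha(V)=\mathbb E\,\Phi\Big(\frac{\Theta+\|\gamma\|_\Sigma(w_u-w_l)}{\sqrt W}\Big).$$

**Assumption 2.** For each $i\in H$, one of the following holds.

(i) Each $V^{i,k}$ belongs to an admissible family $\mathcal F^{i,k}$, and for some $c\in(0,2e^{-2})$,
$$-\log\alpha_i\le\min\{c\,\delta(V^{i,k}),\ \epsilon_0(c,\mathcal F^{i,k})\}\quad\text{for all }k\in J^i.$$
Here $\epsilon_0>0$ is the constant of Lemma 3.

(ii) Each $V^{i,k}$ is Mills-convex, and $-\log\alpha_i\le2e^{-2}\delta(V^{i,k})$ for all $k\in J^i$.

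(iii) Each $V^{i,k}$ has a bounded mixing variable, and $\alpha_i\ge\bar\alpha(V^{i,k})$ for all $k\in J^i$.

For functions of the strategy $x$, primes denote derivatives along a line $x+\vartheta v$ at $\vartheta=0$.

**Lemma 1.** *Let $q(x)=(D-\nu^\top x)/|x|$ with $|\nu|\le M$. If $x\neq0$ and $q(x)>M$, then $q''\le2q'^2/(q-M)$.*

*Proof.* By scaling, let $|x|=|v|=1$, and put $v_1=v^\top x$. Then $q'=-\nu^\top v-qv_1$ and $q''=-2v_1q'-q(1-v_1^2)$. With $\Delta=-\nu^\top v-Mv_1$, we get

$$\frac{2q'^2}{q-M}-q''=\frac{2\Delta^2}{q-M}-2v_1\Delta+q(1-v_1^2).$$

This is nonnegative because $2v_1\Delta\le2M(|v_1|-v_1^2)\le M(1-v_1^2)$. ∎

The next lemma describes a row near a remote hyperplane. Its limit is the Gauss-exponential measure of Balkema and Embrechts (2007). We need it uniformly in the skewness, together with a derivative estimate. For real $b,B$ with $b^2+B^2\le g^2$, let

$$X=bW+\sqrt WZ_1,\qquad Y=BW+\sqrt WZ_2,$$

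and define the following functions of $\tau$:

$$G=\mathbb P(X>\tau),\quad p=-G',\quad h=-p'/p,\quad m=\mathbb E[Y\mid X=\tau],\quad s^2=\operatorname{Var}(Y\mid X=\tau).$$

The symbol $\sim$ means that the ratio tends to $1$.

**Lemma 2.** *Let $\mathcal F(W,g)$ be admissible. Along any sequence $(b,B,\tau)$ with $G\to0$, we have $h>0$ eventually and $(s^2)'=o(hs^2)$. Moreover, for all bounded sequences $u,\kappa$,*

$$\mathbb P\Big(h(X-\tau)+\kappa\,\frac{Y-m-m'(X-\tau)}s\ge-u\Big)\sim\frac ph\,e^{u+\kappa^2/2}. \tag{2}$$

*In particular, $G\sim p/h$.*

*Proof.* Let $\pi$ be the law of $W$ given $X=\tau$. Its density with respect to the law of $W$ is proportional to $w^{-1/2}\exp(-\tau^2/(2w)-b^2w/2)$. Hence

$$h=\tau\mathbb E_\pi\tfrac1W-b,\quad m=B\,\mathbb E_\pi W,\quad s^2=\mathbb E_\pi W+B^2\operatorname{Var}_\pi W,\quad(\mathbb E_\pi F(W))'=-\tau\operatorname{Cov}_\pi\big(F(W),\tfrac1W\big). \tag{3}$$

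Differentiation under the expectation is justified as follows. The variable $W$ has all positive moments, and it has all negative moments if $g=\infty$. If $g<\infty$, then $G\to0$ forces $\tau\to\infty$, and only large $|\tau|$ occur below. The factor $e^{-\tau^2/(2w)}$ then controls small $w$.

**Case (a).** Let $w_u=\operatorname{ess\,sup}W$ and $0<w_1<w_2<w_u$. For fixed $C$, the unnormalized $\pi$-integral of $e^{C/w}$ over $(0,w_1]$ is $O(e^{-\tau^2/(2w_1)})$. The total mass is at least a constant times $e^{-\tau^2/(2w_2)}$. Thus $\pi$ concentrates at $w_u$, and $\mathbb E_\pi e^{C/W}$ stays bounded for every $C$. By (3),

$$h\sim\tau/w_u,\quad m=Bw_u+o(1),\quad s^2\to w_u,\quad m'=o(\tau),\quad(s^2)'=o(\tau).$$

Put $\tilde h=h-\kappa m'/s\sim\tau/w_u$. Given $W=w$, the event in (2) has probability $\bar\Phi(\tilde\zeta)$, where, uniformly in $w\in(0,w_u]$,

$$\sqrt w\,\tilde\zeta=\frac{\tilde h(\tau-bw)-u-\kappa(Bw-m)/s}{(\tilde h^2+\kappa^2/s^2)^{1/2}}=\tau-bw-\frac{\Delta(w)+o(1)}\tau,$$

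with $\Delta(w)=w_u(u+\kappa^2/2)+\kappa B\sqrt{w_u}\,(w-w_u)$. Since $\tilde\zeta\to\infty$ uniformly, $\bar\Phi(\tilde\zeta)\sim\varphi(\tilde\zeta)/\tilde\zeta$. The probability in (2) is therefore equivalent to

$$\frac p\tau\,\mathbb E_\pi\big[We^{(\Delta(W)+o(1))/W}\big]\sim\frac{p\,w_u}\tau\,e^{u+\kappa^2/2}.$$

This proves the lemma in case (a).

**Case (b).** *Step 1: the large parameter.* Put $\zeta(y)=\tau e^{-y/2}-be^{y/2}$ and $U=\Psi+\zeta^2/2$. Then $G=\mathbb E\bar\Phi(\zeta(\log W))$, $U''>0$ and $|U'''|\le C_0U''$. Let $y_*$ minimize $U$, and set

$$I=U(y_*),\quad N=U''(y_*),\quad w=e^{y_*},\quad a=\tau/\sqrt w,\quad\beta=b\sqrt w,\quad z=a-\beta,\quad Q=z\sqrt N.$$

Unless an argument is shown, $\Psi'$ and $\Psi''$ are evaluated at $y_*$. The equation $U'(y_*)=0$ gives

$$\Psi'=\frac{z(a+\beta)}2=za-\frac{z^2}2,\qquad N=\Psi''+\frac{a^2+\beta^2}2,$$
$$P:=N-a^2=\Psi''-\Psi',\qquad Q^2=z^2\Psi''+\frac{z^4}4+\Psi'^2. \tag{4}$$

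We claim that $G\to0$ implies

$$z>0\text{ eventually},\qquad I\to\infty. \tag{5}$$

Indeed, $\zeta(y_*+2r)=z\cosh r-(a+\beta)\sinh r\le z\cosh r$ whenever $r(a+\beta)\ge0$. Let $y_0$ minimize $\Psi$. If $z\le0$, then $(a+\beta)\Psi'\le0$. So $\zeta\le0$ on one of the two half-lines ending at $y_0$, and $G$ is bounded away from $0$. If $z>0$ and $I$ is bounded, then $y_*$ and $z$ are bounded, and the range $|r|\le1$ gives the same conclusion. This proves the claim.

Next, (5) implies $Q\to\infty$. Otherwise $z$ and $\Psi'$ are bounded along a subsequence, so $y_*$ is bounded above. It is also bounded below: either $\Psi'(-\infty)=-\infty$, or $g<\infty$ and we use $\Psi'\ge-g^2e^{y_*}/2$ together with $\Psi'(-\infty)<0$. Then $I$ is bounded, a contradiction.

Finally, $\Psi''\le\Psi''(y_0)+C_0|\Psi'|$. Hence, under (5),

$$a^2\le2N,\qquad Q\le2N,\qquad z^2,\ \Psi',\ \Psi'',\ P,\ za=O(Q). \tag{6}$$

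Steps 2 and 3 use only (5) and $|b|\le g$.

*Step 2: conditional moments.* We have $e^{-C_0|r|}\le U''(y_*+r)/N\le e^{C_0|r|}$. Therefore $U(y_*+t/\sqrt N)-I$ equals $t^2/2+O(|t|^3/\sqrt N)$ for $|t|\le\sqrt N$. For all $t$, it is at least a positive constant times $\min(t^2,\sqrt N|t|)$.

Under $\pi$, the variable $t=\sqrt N(\log W-y_*)$ has unnormalized density

$$\exp\big(I-U(y_*+t/\sqrt N)-t/(2\sqrt N)\big).$$

So for functions bounded by $Ce^{C|t|}$, replacing this density by $e^{-t^2/2}$ changes the integral by $O(N^{-1/2})$. Both $\sqrt N(W/w-1)$ and $\sqrt N(1-w/W)$ equal $t+O(N^{-1/2}e^{2|t|})$. Integrating their products of degree at most three gives

$$p\sim\frac{e^{-I}}{\sqrt{wN}},\qquad\mathbb E_\pi\frac Ww=1+O\Big(\frac1N\Big),\qquad\mathbb E_\pi\frac wW=1+O\Big(\frac1N\Big),\qquad\operatorname{Var}_\pi W\sim\frac{w^2}N,$$
$$\operatorname{Cov}_\pi\Big(W,\frac1W\Big)=-\frac{1+O(N^{-1/2})}N,\qquad\operatorname{Cov}_\pi\Big((W-\mathbb E_\pi W)^2,\frac1W\Big)=O\Big(\frac w{N^2}\Big).$$

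By (3) and (6),

$$\sqrt w\,h=z+O(N^{-1/2})=z\,(1+O(1/Q)). \tag{7}$$

The logarithmic derivatives of $\mathbb E_\pi W$ and $\operatorname{Var}_\pi W$ are both $O(|\tau|/(wN))=O(h/Q)$. Thus $h>0$ and $(s^2)'=o(hs^2)$.

*Step 3: the tail.* Let $h_0=z/\sqrt w=\tau/w-b$. Differentiation in $\tau$ gives

$$I'=h_0,\qquad y_*'=\frac\tau{wN},\qquad\frac{h_0'}{h_0^2}=\frac P{Q^2}=O(1/Q).$$

As $\tau$ increases, $I$ increases while $z>0$. Also $z$ cannot vanish, because $z=0$ implies $I=\min\Psi$. Hence Step 2 holds uniformly on $[\tau,\infty)$, and there

$$(p/h_0)'=-p\,(h/h_0+h_0'/h_0^2)\sim-p.$$

For fixed $b$, we have $I\to\infty$ as $\tau\to\infty$, so $p/h_0$ vanishes at infinity. Integration yields

$$G\sim p/h\sim e^{-I}/Q. \tag{8}$$

*Step 4: the tilted half-plane.* Put

$$\kappa_1=\frac{\kappa Bw}{s\sqrt N},\qquad\kappa_2=\frac{\kappa\sqrt w}s,\qquad\omega=\sqrt w\,\Big(h-\frac{\kappa m'}s\Big).$$

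By Step 2, $\kappa_1^2+\kappa_2^2=\kappa^2+o(1)$ and $\omega=z-\kappa_1a/\sqrt N+O(N^{-1/2})$. The probability in (2) equals $\mathbb P(\tilde b\,W/w+\sigma\sqrt{W/w}\,Z_1\ge\tilde\tau)$, where

$$\sigma^2=\omega^2+\kappa_2^2>0,\qquad\tilde b=\omega\beta+\kappa_1\sqrt N,\qquad\tilde\tau=\omega a+\kappa_1\sqrt N-u+o(1).$$

This is a tail of the same form as $G$. Its skewness is $(\omega b+\kappa_2B)/\sigma$, of modulus at most $g$. We mark its associated quantities by tildes. Then $\tilde U(y_*+r)=\max_\theta\mathcal L(r,\theta)$, where

$$\mathcal L(r,\theta)=\Psi(y_*+r)+\theta(\tilde\tau-\tilde be^r)-\tfrac12\theta^2\sigma^2e^r.$$

From (4) and (6),

$$\sigma^2=z^2+O(\sqrt Q),\qquad\tilde\tau=za+\kappa_1P/\sqrt N+O(1),\qquad\tilde\tau-\tilde b=\omega z-u+o(1).$$

Substitution gives, at $(r,\theta)=(0,1)$,

$$\mathcal L=I-u-\frac{\kappa_1^2a^2}{2N}-\frac{\kappa_2^2}2+o(1),\qquad\nabla\mathcal L=-\mathcal M\xi_0+O(1),\qquad\nabla^2\mathcal L=\mathcal M+O(\sqrt Q),$$

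where

$$\mathcal M=\begin{pmatrix}P&-za\\-za&-z^2\end{pmatrix},\qquad\xi_0=\begin{pmatrix}\kappa_1/\sqrt N\\0\end{pmatrix}.$$

We have $\mathcal M=O(Q)$ and $\det\mathcal M=-Q^2$, so $\mathcal M^{-1}=O(1/Q)$. Also $\xi_0=O(Q^{-1/2})$, and the third derivatives of $\mathcal L$ are $O(Q)$ near $(0,1)$. Consequently, the map $\xi\mapsto\xi-\mathcal M^{-1}\nabla\mathcal L((0,1)+\xi)$ sends the ball $|\xi-\xi_0|\le Q^{-1/2}$ into $\xi_0+O(1/Q)$. By Brouwer's theorem, $\mathcal L$ has a critical point $(r,\theta)=(0,1)+\xi_0+O(1/Q)$.

Since $\tilde U$ is convex, $y_*+r$ is its minimizer. Taylor's formula and $P+a^2=N$ give

$$\tilde I=\mathcal L(0,1)-\tfrac12\xi_0^\top\mathcal M\xi_0+o(1)=I-u-\kappa^2/2+o(1).$$

Moreover, $\tilde z=\theta\sigma e^{r/2}>0$. Each of $z^2,\Psi',\Psi''$ changes by $O(\sqrt Q)$, so $\tilde Q\sim Q$ by (4). The tilted tail thus satisfies (5), and applying (8) to both tails proves (2). ∎

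We now bound the curvature of a violation probability in terms of the depth.

**Lemma 3.** *Let $V$ have dimension $d\ge2$, let $D>0$, and put $T(x)=\mathbb P(V^\top x>D)$. Suppose that $x\ne0$, $L\in[1,3]$ and $T(x)\le\frac c2e^{2-L}\delta(V)$. Then $T$ is $C^2$ near $x$ and, in every direction,*

$$TT''\ge(1-2/L)\,T'^2, \tag{9}$$

*in each of the following cases.*

*(i) $c\in(0,2e^{-2})$, $V$ belongs to an admissible family $\mathcal F$, and $T(x)\le\epsilon_0(c,\mathcal F)$. The constant $\epsilon_0>0$ depends only on $c$ and $\mathcal F$.*

*(ii) $c=2e^{-2}$ and $V$ is Mills-convex.*

*Proof.* (i) It suffices to prove (9) eventually along any sequence of data with $T(x)\to0$. Normalize $\Sigma=I$ and $|x|=1$. Write $v=v_1x+v_2x^\perp$, with $x^\perp$ a unit vector orthogonal to $x$. We apply Lemma 2 with

$$X=(V-\mu)^\top x,\qquad Y=(V-\mu)^\top x^\perp,\qquad\tau=D-\mu^\top x,$$

so that $T=G$. Let

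$$\ell(\tau)=\mathbb E[V^\top v\mid X=\tau]=v_1(\mu^\top x+\tau)+v_2(\mu^\top x^\perp+m).$$

Differentiating the Gaussian probability given $W$ and then averaging yields

$$T'=p\ell,\qquad T''=-\frac d{d\tau}\big[p\,(\ell^2+v_2^2s^2)\big].$$

These are the usual sensitivity formulas; compare (Gouriéroux et al., 2000). Put $R=hD>0$ and $\Upsilon=(\mu^\top x^\perp+m-Dm')/s$. Since $D\,d\ell/d\tau=\ell-v_2s\Upsilon$, Lemma 2 gives

$$\frac{T''}{ph}=\Big(1-\frac2R\Big)\ell^2+\frac{2\Upsilon}R\ell v_2s+(1+o(1))v_2^2s^2\ge\Big(1-\frac2R-(1+o(1))\frac{\Upsilon^2}{R^2}\Big)\ell^2. \tag{10}$$

Write $c/2=e^{-2-2\eta}$ with $\eta>0$, and let $L_1=L+\eta$. Then $\delta(V)\ge e^{L_1+\eta}G$. The halfspace in (2) contains the point $V=0$ exactly when $R+\kappa\Upsilon\le u$. For $u=L_1-\kappa^2/2$, its probability is $(1+o(1))e^{L_1}G<\delta(V)$, so it cannot contain that point. Hence, eventually,

$$R+\kappa\Upsilon+\kappa^2/2>L_1\qquad\text{for all }|\kappa|\le\sqrt{2L_1}.$$

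Taking $\kappa=0$ and $\kappa=\pm\sqrt{2L_1}$ gives $R>L_1$ and $|\Upsilon|<R/\sqrt{2L_1}$. We may therefore take $\kappa=-L_1\Upsilon/R$. Using $L_1<R$, we obtain $R-L_1\Upsilon^2/(2R)>L_1$, that is,

$$2/R+\Upsilon^2/R^2<2/L_1.$$

With (10) and $hG\sim p$, this gives $TT''\ge(1-2/L_1-o(1))T'^2$. Since $\eta$ is fixed and $L\le3$, (9) follows.

(ii) Let $\Sigma=I$, $M=|\mu|$ and $q(x)=(D-\mu^\top x)/|x|$. With $G,p$ as in Definition 4, we have $T=G(q)$ and $\delta(V)=G(M)$. In particular, $q>M$.

On $(M,\infty)$, put $\Lambda=\log(G(M)/G)$ and $\rho=\sqrt{G/p}$. Then $\Lambda'=\rho^{-2}$, so $(\Lambda\rho)''=\Lambda\rho''\ge0$. Since $\Lambda\rho\to0$ at $M$, we have $\Lambda\rho\le(q-M)(\Lambda\rho)'$ at $q$. This rearranges to

$$\Lambda''+\frac{2\Lambda'}{q-M}\le\frac{2\Lambda'^2}\Lambda.$$

By Lemma 1, $(\Lambda\circ q)''\le2(\Lambda\circ q)'^2/\Lambda(q)$. Since $T=\delta(V)e^{-\Lambda(q)}$ and $\Lambda(q)\ge L$, we obtain (9). ∎

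For $L<2$, (9) allows a row to have negative curvature. The next proof compensates for it with the other rows, as in the study of additively decomposed quasiconvex functions by Debreu and Koopmans (1982).

**Lemma 4.** *Under Assumption 2, $S^i_{\alpha_i}$ is convex and compact for every $i\in H$.*

*Proof.* We drop the index $i$. Let $\mathcal C\subset\mathbb R^d$ be the set defined by (1), and put $T_k(x)=\mathbb P((V^k)^\top x>D^k)$. The set $\mathcal C$ is closed by Fatou's lemma, so only its convexity needs proof.

We first examine one row under (iii). Take $\Sigma=I$ and $x\ne0$, and let $q_w(x)=(D-(\mu+w\gamma)^\top x)/|x|$. Then

$$1-T(x)=\mathbb E\,\Phi(q_W/\sqrt W),\qquad|q_w-q_{w'}|\le|\gamma|(w_u-w_l).$$

If $q_w(x)<\Theta$ for one $w\in[w_l,w_u]$, it follows that $1-T(x)<\bar\alpha(V)$. Applied with $D=0$, where $q_w\le M<\Theta$, this shows $1-\alpha<\delta(V)$.

It also shows that every nonzero feasible $x$ has $q_w\ge\Theta$ for all $w$, and hence $q_w(q_w-M)\ge2w$. By Lemma 1,

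$$\big(\bar\Phi(q_w/\sqrt w)\big)''=w^{-1/2}\varphi(q_w/\sqrt w)\,\big(q_wq_w'^2/w-q_w''\big)\ge0.$$

These derivatives are bounded uniformly in $w$ near $x$. Averaging over $W$ gives $T''\ge0$.

Under (i) and (ii), we also have $1-\alpha<\delta(V^k)$ for all $k$. Thus $\mathcal C\subset\{0\}$ if some $D^k\le0$, and the same holds if $\alpha=1$. Assume from now on that $\alpha<1$ and all $D^k>0$. Put

$$f_k=-\log(1-T_k),\qquad f=\sum_kf_k,\qquad\epsilon=-\log\alpha.$$

By independence, $\mathcal C=\{f\le\epsilon\}$. Along each ray, $f$ increases strictly from $0$ to a limit above $\epsilon$. This settles $d=1$.

Let $d\ge2$. Near each point $x$ with $f(x)=\epsilon$, the function $f$ is $C^2$ and $\nabla f(x)^\top x>0$. So the gauge of $\mathcal C$ is $C^2$ away from the origin. Its Hessian at $x$ annihilates $x$, and its restriction to the tangent space is that of $\nabla^2f/(\nabla f^\top x)$. The gauge, and hence $\mathcal C$, is therefore convex provided that

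$$f(x)=\epsilon\ \text{ and }\ f'=0\quad\Longrightarrow\quad f''\ge0. \tag{11}$$

Under (iii), this follows from $T_k''\ge0$.

Under (i) or (ii), let $r_k=2f_k(x)/\epsilon\in(0,2]$, so that $\sum_kr_k=2$. We have $T_k\le f_k\le\frac c2r_k\delta(V^k)$ and $T_k\le\epsilon$, where $c=2e^{-2}$ in case (ii). Lemma 3 thus applies with $L=\min(3,2-\log r_k)$. Define

$$\Gamma(r)=1-\frac2{\min(3,\,2-\log r)}.$$

Using $(1-T_k)/T_k\le1/f_k\le1/T_k$ and $\Gamma\le1$, we obtain, for either sign of $\Gamma(r_k)$,

$$f_k''\ge\Big(\Gamma(r_k)\frac{1-T_k}{T_k}+1\Big)f_k'^2\ge\frac2\epsilon\,\frac{\Gamma(r_k)}{r_k}f_k'^2. \tag{12}$$

The function $\Gamma$ is nonincreasing, $\Gamma(1)=0$, and

$$\Gamma(r)/r\ge(1-r)/2\qquad(0<r\le2). \tag{13}$$

For $r\le1/e$, (13) holds because $\Gamma=1/3$. Otherwise it is equivalent to $-(2-r+r^2)\log r\ge2r(1-r)$. This follows from $-\log r\ge1-r$ and $(1-r)^2(2-r)\ge0$.

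If all $r_k\le1$, then (12) gives (11). If there is only one row, then $f_1'=0$ and the same is true. In the remaining case, say $r_1>1$, the other weights sum to $\bar r=2-r_1\in(0,1)$. Also $\sum_{k\ge2}f_k'=-f_1'$. The Cauchy–Schwarz inequality and (13) yield

$$\frac\epsilon2f''\ge\frac{\Gamma(r_1)}{r_1}f_1'^2+\Gamma(\bar r)\sum_{k\ge2}\frac{f_k'^2}{r_k}\ge\Big(\frac{\Gamma(r_1)}{r_1}+\frac{\Gamma(\bar r)}{\bar r}\Big)f_1'^2\ge\frac{2-r_1-\bar r}2f_1'^2=0.\qquad∎$$

We compare Assumption 2 with the threshold $\alpha^*$ of (Nguyen et al., 2024), which requires $w_l>0$. Euclidean norms divided by $\sqrt{\lambda_{\min}(\Sigma)}$ dominate $\|\cdot\|_\Sigma$. Their definition therefore gives, for each row,

$$\alpha^*\ge\Phi\Big(\frac{\Theta_0+\|\gamma\|_\Sigma(w_u-w_l)}{\sqrt{w_l}}\Big),\qquad\Theta_0=\max\{4M,\sqrt{3w_u}\}.$$

Since $\Theta_0^2-M\Theta_0-2w_u\ge\Theta_0^2/12>0$, we have $\Theta<\Theta_0$. Hence $\bar\alpha(V)<\alpha^*$, and (iii) is strictly weaker than their assumption. Moreover, $\delta(V)\ge\bar\Phi(M/\sqrt{w_l})$, so

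$$1-\alpha^*\le\bar\Phi\big(4\bar\Phi^{-1}(\delta)\big)=\delta^{16+o(1)},$$

whereas (i) admits a risk of order $\delta$.

For Gaussian rows, (iii) is the level at which each row probability becomes concave. That question was studied by Minoux and Zorgati (2016) and Zhang and Lisser (2025), and (iii) merely combines the Gaussian bound with conditioning on $W$. It admits a risk $(e^{-2}+o(1))\delta$, which (ii) doubles. For centered Gaussian rows, (ii) gives the level $\exp(-e^{-2})\approx0.873$, against $\Phi(\sqrt2)\approx0.921$ from concavity.

**Theorem 1.** *Consider the $n$ player CCG of Section 2.1, where the rows of each player are independent and follow normal mean-variance mixture distributions. If Assumptions 1 and 2 hold, then the game has a Nash equilibrium.*

*Proof.* The feasible strategy sets are non-empty, and they are convex and compact by Lemma 4. A game on such sets with continuous payoffs, concave in each player's own strategy, has a Nash equilibrium (Fan, 1966, Theorem 4). ∎

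## 4. Competition of two firms without equilibrium

We consider two firms. Firm $i$ holds one unit of a first asset and a position $\xi_i\in[-1,1]$ in a second asset, so that $x^i=e_1+\xi_ie_2\in\mathbb R^d$. Firm 1 gains by following its rival, and firm 2 gains by opposing it:

$$\Pi_1=\xi_1\xi_2=-\Pi_2.$$

This game shows that the constant $2e^{-2}$ cannot be increased for any admissible family.

**Theorem 2.** *Let $\mathcal F$ be admissible and $c>2e^{-2}$. There is $\delta_0>0$ with the following property. Let $V\in\mathcal F$ have dimension $d\ge2$ and depth $\delta\le\delta_0$, and let $\alpha\in[1/2,1)$ satisfy $-\log\alpha\ge c\delta$. Then the two firms can be given chance constraints at level $\alpha$ such that both feasible sets are non-empty and no Nash equilibrium exists. The rows are independent and distributed as invertible linear images of $V$, so they lie in $\mathcal F$ and have depth $\delta$.*

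*Proof.* Take $\Sigma=I$ and $\epsilon=-\log\alpha$. For a unit vector $x$, let $F(r)=-\log\mathbb P(rV^\top x\le1)$, $r\ge0$. We first find $x$ and $0<r_1\le r_0$ with

$$F(r_0-r_1)+F(r_0+r_1)<\epsilon<2F(r_0). \tag{14}$$

Suppose that $1-\alpha\ge\delta$. On the unit sphere, which is connected, $\mathbb P(V^\top x>0)$ takes every value in $[\delta,1-\delta]$. Choose $x$ for which it equals $1-\alpha$. Then $F$ increases strictly to $\epsilon$, and (14) holds for large $r_0=r_1$.

Suppose that $1-\alpha<\delta$. Let $x$ attain the depth, and choose $r_0$ with $2F(r_0)=\epsilon$. Put $t=1/r_0$, and apply Lemma 2 with $X=(V-\mu)^\top x$ and $\tau=t-\mu^\top x$. As $\delta\to0$,

$$\delta>G=1-e^{-\epsilon/2}\ge(1-o(1))\,c\delta/2.$$

Fix $u\in(0,2)$ with $ce^u/2>1$. If $ht\ge u$, then (2) with $\kappa=0$ gives

$$\delta=\mathbb P(X>\tau-t)\ge(1-o(1))e^uG>\delta,$$

which is impossible. So for small $\delta$ we have $ht<u$, and $pt\sim htG\to0$. Hence

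$$F''(r_0)=\frac{pt^3}{1-G}\Big(ht-2+\frac{pt}{1-G}\Big)<0. \tag{15}$$

The left inequality in (14) now holds for small $r_1$. A slight increase of $r_0$ gives both inequalities.

Choose matrices $A_\pm$ with $A_\pm e_1=r_0x$ and $A_\pm e_2=\pm r_1x$. Give firm 1 the rows $A_+^\top V$ and $A_-^\top\hat V$, where $\hat V$ is an independent copy of $V$, with right-hand sides $1$. Its constraint reads

$$F(r_0+\xi_1r_1)+F(r_0-\xi_1r_1)\le\epsilon.$$

By (14), $\xi_1=\pm1$ are strictly feasible and $\xi_1=0$ is infeasible. Since $y\mapsto\mathbb P(V^\top y\le1)$ is continuous, this remains true when $A_\pm$ are replaced by nearby invertible matrices. Give firm 2 one row distributed as $V$, with a right-hand side so large that all its strategies are feasible.

At an equilibrium we would have $\xi_1\ne0$, so firm 2 plays $\xi_2=-\operatorname{sign}\xi_1$. The unique best response of firm 1 is then $\xi_1=\xi_2$, a contradiction. ∎

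**Corollary 1.** *Let $\mathcal F$ be admissible. Let $\epsilon^*(\delta)$ be the supremum of all $\epsilon$ such that an equilibrium exists in every CCG that satisfies Assumption 1, has independent rows in $\mathcal F$ of depth at least $\delta$, and has $1-\alpha_i\le\epsilon$ for all $i$. Then*

$$\lim_{\delta\to0}\frac{\epsilon^*(\delta)}\delta=\frac2{e^2}.$$

*Proof.* Every small $\delta$ is the depth of a two-dimensional member of $\mathcal F$, as one sees by taking $\gamma=0$ and varying $\mu$. Apply Theorems 1 and 2, together with $-\log\alpha\sim1-\alpha$. ∎

Some restriction on the upper tail of $W$ is necessary. For centered Student rows with $\nu<1$ degrees of freedom, we have $ht<\nu+1<2$, and $pt\to0$ as $t\to\infty$. So (15) holds for all small $r_0$, and the construction gives a game without equilibrium at every level $\alpha<1$ close to $1$.

## 5. Conclusion

For independent rows from an admissible normal mean-variance mixture family, the risk level that guarantees a Nash equilibrium is asymptotically $2e^{-2}$ times the depth of the origin. Explicit sufficient levels hold for Mills-convex rows and for all bounded mixing laws. We have not computed the constant $\epsilon_0$, and the skewed Student case $\psi=0$ lies outside our admissible families.

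## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

G. Balkema and P. Embrechts. *High Risk Scenarios and Extremes: A Geometric Approach*. European Mathematical Society, 2007.

G. Debreu and T. C. Koopmans. Additively decomposed quasiconvex functions. *Mathematical Programming*, 24:1–38, 1982.

K. Fan. Applications of a theorem concerning sets with convex sections. *Mathematische Annalen*, 163(3):189–203, 1966.

C. Gouriéroux, J.-P. Laurent, and O. Scaillet. Sensitivity analysis of values at risk. *Journal of Empirical Finance*, 7:225–245, 2000.

R. Henrion and C. Strugarek. Convexity of chance constraints with independent random variables. *Computational Optimization and Applications*, 41(2):263–276, 2008.

Y. Laguel, W. van Ackooij, J. Malick, and G. Matiussi Ramalho. On the convexity of level-sets of probability functions. *Journal of Convex Analysis*, 29(2):411–442, 2022.

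M. Minoux and R. Zorgati. Convexity of Gaussian chance constraints and of related probability maximization problems. *Computational Statistics*, 31(1):387–408, 2016.

J. F. Nash. Equilibrium points in n-person games. *Proceedings of the National Academy of Sciences*, 36(1):48–49, 1950.

H. N. Nguyen, A. Lisser, and V. V. Singh. Random games under elliptically distributed dependent joint chance constraints. *Journal of Optimization Theory and Applications*, 195(1):249–264, 2022.

H. N. Nguyen, A. Lisser, and V. V. Singh. Random games under normal mean-variance mixture distributed independent linear joint chance constraints. *Statistics & Probability Letters*, 208:110036, 2024. Preprint hal-04373176.

S. Peng, V. V. Singh, and A. Lisser. General sum games with joint chance constraints. *Operations Research Letters*, 46(5):482–486, 2018.

S. Peng, N. Yadav, A. Lisser, and V. V. Singh. Chance-constrained games with mixture distributions. *Mathematical Methods of Operations Research*, 94:71–97, 2021.

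V. V. Singh, O. Jouini, and A. Lisser. Existence of Nash equilibrium for chance-constrained games. *Operations Research Letters*, 44(5):640–644, 2016.

J. W. Tukey. Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*, vol. 2, 523–531, 1975.

W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Mathematical Programming*, 175:1–27, 2019.

H. Zhang and A. Lisser. Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153, 2025.

H. Zhang and A. Lisser. Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403, 2026.
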